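\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\var}{\operatorname{var}}
\newcommand{\sBV}{s\mathbb{BV}^{\mathrm{loc}}}

\begin{document}

\title[A short proof of the viability theorem]
{A short proof of the viability theorem for systems with distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Kinzebulatov's viability theorem for the system $\dot x=f(t,x)+g(t,x)v$, where $f$, $g$ are Lipschitz in $x$ and $v$ is the derivative of a dynamic function of locally bounded variation. The set is given by finitely many $C^1$ inequalities with linearly independent active gradients. The tangency condition is an inequality between distributions, and has to cover the impulse at the initial time if there is one. We evaluate the equation and the tangency condition on the same indicator function, and iterate the resulting estimate for the distance to the set. The proof uses neither the Nagumo Theorem nor any theorem on existence or continuous dependence of solutions.
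\end{abstract}

\maketitle

\section{Introduction}

In 1942 M.~Nagumo \cite{Nag} found the condition under which a trajectory of an ordinary differential equation can remain in a closed set: at the boundary, the velocity must belong to the contingent cone of the set. Related criteria were obtained by J.-M.~Bony \cite{Bony} and H.~Brezis \cite{Bre}, and the subject later grew into viability theory \cite{Aub}.

In impulse control the same question arises for the system
\begin{equation}
\label{eq}
\dot x=f(t,x)+g(t,x)v, \quad x(t_0-)=x_0,
\end{equation}
where $v$ is a distribution. Here a solution may jump, and one asks that the path traced during each jump also stay in the set. The space $\mathcal T'$ of V.~Derr and D.~Kinzebulatov \cite{DK} makes this path a part of the solution. The main theorem of \cite{Kin} (Theorem 6 there) extends Nagumo's sufficient condition to (\ref{eq}) in $\mathcal T'$, for Lipschitz $f$, $g$ and for sets
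\begin{equation}
\label{M}
M=\{z \in \mathbb R^n:\eta_i(z) \leq 0,~1 \leq i \leq m\}
\end{equation}
with $\eta_i \in C^1(\mathbb R^n)$ and linearly independent active gradients.

The proof in \cite{Kin} converts the hypothesis into pointwise inequalities, and the equation into an integral equation coupled with one differential equation for each jump. The Nagumo Theorem, applied to each piece, settles the case of separated impulses. The general case then requires a theorem on continuous dependence of the solution on the control.

Another approach to impulsive systems is graph completion \cite{BR,WZ}; for invariance conditions for measure driven differential inclusions see \cite{PSO}. For ordinary equations, a very short proof of invariance consists in differentiating the squared distance to the set \cite{Bony,Red} (see \cite{AWS} for a recent instance). To combine the two for (\ref{eq}), one has to construct an ordinary equation in a new time variable, check that the reparametrized solution satisfies it, and translate the distributional hypothesis into a pointwise condition on the new right-hand side.

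The proof below needs none of these reductions. In $\mathcal T'$ the indicator of a time interval is a test function, even if the interval begins or ends in the middle of a jump. On such an indicator the equation gives the increment of the solution, and the hypothesis says that the increment computed with the state frozen at a boundary point does not point outwards. Comparing the two, we obtain
\begin{equation*}
d_{j+1}^2 \leq (1+2K\Delta)\,d_j^2+C\Delta^2
\end{equation*}
for the distances $d_j$ from the solution to $M$ at the ends of consecutive steps of length $\Delta$. The theorem follows as $\Delta \to 0$. Ordinary motion, isolated impulses and accumulating impulses are all covered by this one inequality.

Several ingredients are borrowed. The comparison with a nearest point goes back to \cite{Bony,Red}, and its step-by-step form is the estimate of extremal, or proximal, aiming \cite{KS}, \cite[Ch.~4]{CLSW}. Measuring the steps by variation is the idea behind graph completion \cite{BR}. Tilting a direction into the set is the usual constraint qualification argument \cite{MF}. Our contribution is to apply these devices directly to the distributional statement.

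Theorem \ref{main} contains the theorem of \cite{Kin}, and drops the continuity assumptions made there on $f$, on the regular part of $v$ and on the shapes of the impulses. One point of the statement needs care. If $v$ has an impulse exactly at $t_0$, the hypothesis must apply to that impulse as well. The proof in \cite{Kin} uses it in this way, although the statement there mentions only the open interval $(t_0,T)$. Example \ref{ex} shows that this reading is necessary.

\subsection{Notations}

Throughout, $I \subset \mathbb R$ is an open interval, $J=[-\frac12,\frac12]$, and $\Omega=(t_0,T) \subset I$, where $t_0 \in I$ and $T \leq \infty$. We write $a \cdot b$ for the inner product in $\mathbb R^n$, and $|\cdot|$ for the Euclidean norm and the corresponding operator norm. The distance from $y$ to $M$ is $\rho(y)$. For the set (\ref{M}) we put $L_z=\{i:\eta_i(z)=0\}$.

\section{Distributions}

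This section collects the definitions of \cite{DK,Kin} that are needed to state the theorem.

\subsection{Dynamic functions}

A \textit{dynamic function} is a function $y$ on $I \times J$. We write $y_t(s)=y(t,s)$; the variable $s$ describes what happens during the instant $t$. The function $y$ is \textit{regulated} if every $y_t$ has one-sided limits on $J$, and $y$ has one-sided limits $y(t\pm)$ in the first variable which are uniform in $s$ and independent of $s$. Then $y_t$ is a constant $\hat y(t)$ for all but countably many $t$, and $\hat y$ is called the \textit{ordinary part} of $y$.

The class $\sBV$ consists of the regulated $y$ such that each $y_t$ is absolutely continuous with $y_t(\pm\frac12)=y(t\pm)$, the function $\hat y$ has locally bounded variation, and the sum $\sum_\tau \int_J|\dot y_\tau|\,ds$ over any compact subinterval of $I$ is finite. We denote by $y_c$ the continuous part of $\hat y$. Thus for $t \geq t_0$
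\begin{equation}
\label{decomp}
y(t,s)=y(t_0-)+y_c(t)-y_c(t_0)+\sum_{t_0 \leq \tau<t}\int_J \dot y_\tau\,d\sigma+\int_{-1/2}^s \dot y_t\,d\sigma .
\end{equation}
Vector-valued and matrix-valued dynamic functions are defined by components.

\subsection{Distributions}

The test space $\mathcal T$ consists of the regulated dynamic functions with compact support in $t$, and $\mathcal T'$ is its dual. A locally summable function $w$ acts by $(w,\varphi)=\int_I w\hat\varphi\,dt$. For $y \in \sBV$ and a regulated $\psi$, the derivative $\dot y$ and the product $\psi\dot y$ are given by
\begin{equation}
\label{deriv}
(\psi\dot y,\varphi)=\int_I \hat\varphi\,\hat\psi\,dy_c+\sum_\tau\int_J \varphi_\tau\psi_\tau\,\dot y_\tau\,ds
\end{equation}
(with $\psi=1$ for $\dot y$ itself). For instance, the \textit{delta-function of shape} $\alpha$, where $\int_J\alpha\,ds=1$, is $(\delta_\tau^\alpha,\varphi)=\int_J\alpha\varphi_\tau\,ds$. A scalar distribution is \textit{non-positive on a set} $E \subset I$ if it takes non-positive values on all $\varphi \geq 0$ supported in $E$.

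Let us order $P=[t_0,T) \times J$ lexicographically, so that its least element is $o=(t_0,-\frac12)$. For $p \leq q$ in $P$, let $\chi_{pq}$ be the indicator of $[p,q)=\{r:p \leq r<q\}$. It is a step function in both variables, so $\chi_{pq} \in \mathcal T$. For $y \in \sBV$ we put
\begin{equation}
\label{V}
V_y(t,s)=\var_{[t_0,t]}(y_c)+\sum_{t_0 \leq \tau<t}\int_J |\dot y_\tau|\,d\sigma+\int_{-1/2}^s |\dot y_t|\,d\sigma .
\end{equation}
Substituting $\varphi=\chi_{pq}$ in (\ref{deriv}) and comparing term by term with (\ref{decomp}) and (\ref{V}), we get
\begin{equation}
\label{basic}
(\dot y,\chi_{pq})=y(q)-y(p), \qquad
|(\psi\dot y,\chi_{pq})| \leq \bigl(V_y(q)-V_y(p)\bigr)\sup_{[p,q)}|\psi| .
\end{equation}

\section{Systems with distributions}

Let $N \subset \mathbb R^n$ be open. We make the following assumptions on (\ref{eq}).

\smallskip
1) The function $f(t,z) \in \mathbb R^n$ is locally summable in $t \in I$ for each $z \in N$, and is Lipschitz in $z \in N$ with a constant $K$.

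2) The function $g(\cdot,z)$, with values in $\mathbb R^{n \times n}$, is a regulated dynamic function for each $z \in N$, and $g$ is Lipschitz in $z \in N$ with the same constant $K$.

3) $v=\dot u$, where $u \in \sBV$ takes values in $\mathbb R^n$.
\smallskip

These assumptions hold for the systems in the viability theorem of \cite{Kin}. There
\begin{equation}
\label{v}
v=w+\sum_{k=1}^\infty\langle c_k,\delta_{\tau_k}^{\alpha_k}\rangle
\end{equation}
has a primitive in $\sBV$, the functions $w$ and $\alpha_k$ are continuous, and $\langle\cdot,\cdot\rangle$ is the componentwise product.

For $y \in \sBV$ with values in $N$, in particular for a constant $y=z$, we abbreviate
\begin{equation*}
F[y]=f(\cdot,\hat y)+g(\cdot,y)\dot u .
\end{equation*}
A \textit{solution} of (\ref{eq}) is a function $x \in \sBV$ with values in $N$ such that $x(t_0-)=x_0$ and $(\dot x,\varphi)=(F[x],\varphi)$ for all $\varphi \in \mathcal T$. If a solution is defined only on a smaller interval around $t_0$, we shrink $I$ and $\Omega$ accordingly; no assumption on existence of solutions is needed.

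Given a solution $x$, we measure length in $P$ by the non-decreasing function
\begin{equation*}
\ell(t,s)=t-t_0+V_u(t,s)+V_x(t,s), \qquad \ell(o)=0 .
\end{equation*}

\begin{lemma}
\label{lem}
{\rm (a)} For each $q \in P$, the function $\ell$ takes every value in $[0,\ell(q)]$.

{\rm (b)} If $p \leq q$, $\Delta=\ell(q)-\ell(p)$ and $z \in N$, then $|x(q)-x(p)| \leq \Delta$ and
\begin{equation}
\label{freeze}
\bigl|x(q)-x(p)-(F[z],\chi_{pq})\bigr| \leq K\bigl(|x(p)-z|+\Delta\bigr)\Delta .
\end{equation}
\end{lemma}

\begin{proof}
(a) By (\ref{V}), the function $\ell(t,\frac12)$ is right-continuous in $t$, and its left limit at $t>t_0$ is $\ell(t,-\frac12)$. Given $\lambda \in [0,\ell(q)]$, take the least $t$ with $\ell(t,\frac12) \geq \lambda$. Then $\ell(t,-\frac12) \leq \lambda$, so the continuous function $\ell(t,\cdot)$ takes the value $\lambda$.

(b) The first inequality is (\ref{basic}) with $y=x$, $\psi=1$. It also shows that $|x-z| \leq |x(p)-z|+\Delta$ on $[p,q)$. By (\ref{basic}) and the equation, the left-hand side of (\ref{freeze}) equals $|(F[x]-F[z],\chi_{pq})|$. By the Lipschitz conditions and (\ref{basic}) with $y=u$, this is at most $K(|x(p)-z|+\Delta)$ times the increment of $t+V_u$ from $p$ to $q$. That increment does not exceed $\Delta$.
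\end{proof}

\section{Viability Theorem}

\begin{definition}[\cite{Kin}]
A closed set $M \subset N$ has the \textit{property of viability} for (\ref{eq}) on $\Omega$ if every solution with $x_0 \in M$ satisfies $x(t,s) \in M$ for all $t \in [t_0,T)$ and $s \in J$.
\end{definition}

\begin{theorem}
\label{main}
Let {\rm 1)--3)} hold, and let $M \subset N$ be given by {\rm(\ref{M})} with $\eta_i \in C^1(\mathbb R^n)$. Suppose that for every $z \in \partial M$ the vectors $\nabla\eta_i(z)$, $i \in L_z$, are linearly independent, and
\begin{equation}
\label{tang}
\nabla\eta_i(z) \cdot \bigl(f(t,z)+g(t,z)v\bigr) \leq 0 \quad (i \in L_z)
\end{equation}
on $\Omega$ and on $\{t_0\}$. Then $M$ has the property of viability for {\rm(\ref{eq})} on $\Omega$.
\end{theorem}

The condition on $\{t_0\}$ holds automatically unless $v$ has an impulse at $t_0$, that is, unless $u_{t_0}$ is non-constant.

\begin{proof}
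First observe that (\ref{tang}) may be evaluated on every $\chi_{pq}$. Indeed, split $\chi_{pq}$ into its parts over $\{t_0\}$, $(t_0,t_0+\varepsilon)$ and $[t_0+\varepsilon,T)$. The hypothesis applies to the first and the third part. The value of $F[z]$ on the second tends to $0$ with $\varepsilon$, because near $t_0$ the function $f(\cdot,z)$ is summable, $g(\cdot,z)$ is bounded and $u$ has bounded variation.

\smallskip
1) Let $z$ be a point of $M$ nearest to $y \in \mathbb R^n$, let $p \leq q$, and put $h=(F[z],\chi_{pq})$. We claim that
\begin{equation}
\label{sign}
(y-z) \cdot h \leq 0 .
\end{equation}
This is trivial if $y=z$. Otherwise $z \in \partial M$, and (\ref{tang}) gives $\nabla\eta_i(z) \cdot h \leq 0$ for $i \in L_z$. By linear independence there is a vector $e$ with $\nabla\eta_i(z) \cdot e=-1$ for all $i \in L_z$. For $\varepsilon>0$, every active constraint has a negative derivative at $z$ in the direction $h+\varepsilon e$, so $z+\theta(h+\varepsilon e) \in M$ for small $\theta>0$. These points are no closer to $y$ than $z$ is, whence $(y-z) \cdot (h+\varepsilon e) \leq 0$. Letting $\varepsilon \to 0$ gives (\ref{sign}).

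\smallskip
2) Let $x$ be a solution with $x_0 \in M$. Take $p \leq q$, and put $\Delta=\ell(q)-\ell(p)$ and $d=\rho(x(p))$. Let $z$ be a point of $M$ nearest to $x(p)$. By (\ref{sign}) and (\ref{freeze}),
\begin{equation*}
(x(p)-z) \cdot (x(q)-x(p)) \leq Kd(d+\Delta)\Delta .
\end{equation*}
Expanding the square of $x(q)-z=(x(p)-z)+(x(q)-x(p))$, we obtain
\begin{equation}
\label{step}
\rho(x(q))^2 \leq |x(q)-z|^2 \leq d^2+2Kd(d+\Delta)\Delta+\Delta^2 .
\end{equation}

\smallskip
3) Fix $r \in P$ and put $R=\ell(r)$. If $R=0$, then $x(r)=x_0 \in M$. Otherwise let $k \in \mathbb N$ and $\Delta=R/k$. By Lemma \ref{lem}(a) there are points $o=p_0<p_1<\dots<p_k=r$ with $\ell(p_j)=j\Delta$. The distances $d_j=\rho(x(p_j))$ satisfy $d_0=0$ and $d_j \leq |x(p_j)-x_0| \leq R$. Hence (\ref{step}) gives
\begin{equation*}
d_{j+1}^2 \leq (1+2K\Delta)\,d_j^2+(1+2KR)\Delta^2,
\end{equation*}
and therefore
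\begin{equation*}
\rho(x(r))^2=d_k^2 \leq k(1+2K\Delta)^k(1+2KR)\Delta^2 \leq \frac{e^{2KR}(1+2KR)R^2}{k}.
\end{equation*}
Since $k$ is arbitrary and $M$ is closed, $x(r) \in M$.
\end{proof}

The pointwise criterion of \cite{Kin} follows at once.

\begin{corollary}
Let {\rm 1)--3)} hold with $v$ of the form {\rm(\ref{v})}, and let $M \subset N$ be given by {\rm(\ref{M})} with $\eta_i \in C^1(\mathbb R^n)$ and linearly independent active gradients on $\partial M$. Suppose that for all $z \in \partial M$ and $i \in L_z$
\begin{align*}
\nabla\eta_i(z) \cdot \bigl(f(t,z)+\hat g(t,z)w(t)\bigr) &\leq 0 \quad \text{for almost all } t \in \Omega, \\
\nabla\eta_i(z) \cdot g\bigl((\tau_k,s),z\bigr)\langle c_k,\alpha_k(s)\rangle &\leq 0 \quad \text{for almost all } s \in J, \text{ whenever } \tau_k \in [t_0,T).
\end{align*}
Then $M$ has the property of viability for {\rm(\ref{eq})} on $\Omega$.
\end{corollary}

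\begin{proof}
On a test function $\varphi \geq 0$ supported in $\Omega$ or in $\{t_0\}$, the left-hand side of (\ref{tang}) is a sum of integrals of non-positive functions.
\end{proof}

The constraints $\eta_i$ were used only to obtain (\ref{sign}). This gives a version of the theorem for general closed sets.

\begin{corollary}
Let {\rm 1)--3)} hold and let $M \subset N$ be closed. Suppose that $(y-z) \cdot F[z] \leq 0$ on $\Omega$ and on $\{t_0\}$ whenever $z$ is a point of $M$ nearest to $y \in \mathbb R^n$. Then $M$ has the property of viability for {\rm(\ref{eq})} on $\Omega$.
\end{corollary}

\begin{proof}
By the first paragraph of the proof of Theorem \ref{main}, the hypothesis may be evaluated on $\chi_{pq}$, which gives (\ref{sign}). Steps 2) and 3) apply unchanged.
\end{proof}

\begin{example}
\label{ex}
The condition at $t_0$ cannot be omitted. Let $n=1$, $\eta_1(z)=z$, $M=(-\infty,0]$, and consider
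\begin{equation*}
\dot x=\delta_{t_0}^\alpha, \quad x(t_0-)=0, \quad \alpha \equiv 1 .
\end{equation*}
The right-hand side vanishes on test functions supported in $\Omega$, so (\ref{tang}) holds on $\Omega$. Nevertheless $x(t,s)=1 \notin M$ for all $t>t_0$.
\end{example}

\end{document}
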